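\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}

\title{Short Proofs for the Mixture Model of Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An epidemic with several waves can be described by a sum of Gaussian curves. Sarker, Jadbabaie and Shah gave an error bound for learning two such curves from noisy counts, and derived the Gaussian shape from an epidemic on a network. We give a short proof of their estimation theorem, based on one observation: the product of two well-separated Gaussian curves is small everywhere, so their sum is small wherever the two are comparable. The theorem needs a correction, since as printed it fails for peaks that are too close for the sampling grid. We prove it, with the original noise threshold and slightly sharper bounds, whenever the peaks are at least four time steps apart, and we give a counterexample at every smaller distance. We also derive their theorems on the Gaussian shape and the separation of waves by counting walks, which removes the need for second moments and concentration inequalities.
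\end{abstract}

\section{Introduction}

Case counts during the COVID-19 pandemic rose and fell several times, and no single bell curve describes such a record. \citet{sjs} proposed to model the count on day $t$ as
\begin{equation}\label{eq:model}
N(t)=\left(\sum_{k=1}^r M_ke^{-a_k(t-C_k)^2}\right)(1+\varepsilon_t)\,,\qquad |\varepsilon_t|\le\delta<1\,.
\end{equation}
Wave $k$ has height $M_k$, peak time $C_k$ and curvature $a_k$, and $\varepsilon_t$ is observation noise. We refer to their paper as SJS.

Two kinds of result support this model. The first is an estimation theorem (SJS, Theorem 3.1). When $r=2$, one can cut the series where the second difference of $\log N$ is largest, and the maxima of the two pieces then recover the heights and peak times. The second is a mechanistic explanation. In a network epidemic whose contacts are removed at a constant rate, the expected count is nearly Gaussian (SJS, Theorem 4.1), and weakly linked communities are reached at different times (SJS, Theorem 4.3).

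The original proofs are long, and we know of no others. In this work we give short, self-contained proofs. Our main subject is the estimation theorem. Its original proof evaluates the data at times which need not be integers, and the statement turns out to be false for very narrow waves. We determine exactly which distances between the peaks must be excluded.

Section~\ref{s:background} reviews earlier work and identifies what we take from it. Section~\ref{s:learning} treats the estimation theorem, Section~\ref{s:generative} treats the network model, and Section~\ref{s:conclusions} concludes. Complete proofs are in the appendices, and they use no result of SJS.

\medskip
\noindent\textbf{Summary of Contributions.}
\begin{itemize}
\item We reduce the estimation theorem to two short inequalities, one for the overlap of the waves at the cut and one for their product. The result holds whenever $|C_1-C_2|\ge4$.
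\item We show that the constant $4$ cannot be lowered, even without noise.
\item We prove both network theorems by counting walks. The first acquires an explicit error term, and the second loses two of its three hypotheses.
\end{itemize}

\section{Earlier Work}\label{s:background}

\subsection{Mechanistic Models}
The network model of SJS is a Reed--Frost epidemic with a geometrically decreasing contact probability. \citet{santillana}, building on \citet{fisman}, showed that its deterministic counterpart gives a Gaussian curve if the loss of susceptible individuals is neglected. In stochastic models, this loss is commonly controlled by a coupling with a branching process \citep{ball,barbour}. SJS control it by recursions for the first two moments, and use Poisson tail bounds to study two communities.

We instead sample all contacts in advance and count chains of transmission. Path counting is a standard technique for random graphs \citep{hofstad}, including those whose edges carry times \citep{broutin}. Only its application to this model is ours.

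\subsection{Non-Mechanistic Models}
The description of an outbreak by constant second differences of $\log N$ is known as Farr's law. \citet{santillana} recount its history, and observe in data that a jump in such a difference can signal a new wave. Differences of logarithms were also used by \citet{bhattacharya} to separate the Gaussian components of a histogram.

The closest work is the proof in SJS itself. We keep its formula for the second difference, which is \eqref{eq:identity} below and is a discrete relative of Tweedie's formula for a posterior variance \citep{efron}. We also keep its idea of comparing the cut with the time at which the waves cross, and its last step, in which the smaller wave is bounded by $\epsilon$. We replace its central part (SJS, Lemma A.2). That part tracks the ratio of the waves against two noise-dependent thresholds, and then uses separate arguments to locate the cut and the two maxima. Our bound on the product of the waves locates all three at once.

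\section{Learning Two Waves from Data}\label{s:learning}

Let $r=2$, $a_1=a_2=\alpha$ and $C_1\le C_2$, and suppose that $N(t)$ is observed at $t=0,1,\dots,T$. The estimator of SJS (Algorithm 1, as specified in their proof) first chooses a cut
\[
\tau\in\argmax_{1\le t\le T-1}S(t)\,,\qquad S(t)=\log\frac{N(t+1)N(t-1)}{N(t)^2}\,.
\]
It then returns
\[
\hat C_1\in\argmax_{0\le t\le\tau}N(t)\,,\qquad \hat C_2\in\argmax_{\tau\le t\le T}N(t)\,,\qquad \hat M_k=N(\hat C_k)\,.
\]
All maxima are over integers, and ties may be broken arbitrarily. We write
\begin{gather*}
f_k(t)=M_ke^{-\alpha(t-C_k)^2}\,,\qquad F=f_1+f_2\,,\qquad m=\min\{M_1,M_2\}\,,\\
D=C_2-C_1\,,\qquad K=e^{2\alpha D}+e^{-2\alpha D}-2\,.
\end{gather*}
When $D>0$, there is a unique real time $t^*$ at which $f_1(t^*)=f_2(t^*)$.

\subsection{Intuition: Continuous Time with No Noise}
Define the \emph{overlap} of the two waves as $w=f_1f_2/F^2$. It equals $1/4$ at $t^*$ and decreases on either side. Without noise, $S$ is an increasing function of $w$, so the estimator cuts where the overlap is largest. On the other hand, separation of the peaks makes $f_1f_2$ small at all times. Since
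\[
F^2=f_1f_2/w\,,
\]
the total count is small wherever the overlap is large. The cut therefore lies in a valley.

\subsection{Intuition: Integer Time with Noise}
Noise and rounding move the cut away from $t^*$, but the overlap at the cut remains fairly large. It is at least as large at every time between the cut and $t^*$, so this whole interval lies in the valley. These are exactly the times that the cut assigns to the wrong wave. The counts there are lower than at either peak, so the misassignment has no effect on the estimates.

\subsection{The Estimation Theorem}
Let $\theta_k\le1/2$ be the distance from $C_k$ to the nearest integer.

\begin{theorem}[Estimation of Heights and Peak Times]\label{thm:main}
Let $a,M>0$ and $0<\epsilon<m/5$, and assume the following.
\begin{enumerate}
\item $M_1,M_2\le M$.
\item $\alpha\ge a$.
\item $D\ge2\sqrt{\frac1a\log\frac M\epsilon}$.
\item $\displaystyle\delta\le\delta^*:=\frac14\min\left\{\left(\frac{1+K/4}{1+K\epsilon/(m-\epsilon)}\right)^{1/5}-1,\ 1\right\}$.
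\item $C_1,C_2\in[0,T]$.
\item $D\ge4$.
\end{enumerate}
Then, for every noise sequence with $|\varepsilon_t|\le\delta$ and for $k=1,2$,
\begin{gather}
(1-\delta)M_ke^{-\alpha\theta_k^2}\le\hat M_k\le(1+\delta)(M_k+\epsilon)\,,\label{eq:height}\\
|\hat C_k-C_k|\le\sqrt{\frac1\alpha\log\frac{M_k}{\frac{1-\delta}{1+\delta}M_ke^{-\alpha\theta_k^2}-\epsilon}}\,,\label{eq:time}
\end{gather}
where the right side of \eqref{eq:time} is read as $+\infty$ if the denominator is not positive. Assumption 6 may be dropped if $C_1$, $C_2$ and $t^*$ are integers.
\end{theorem}

The proof is in Appendix~\ref{a:main}. Lemma~\ref{lem:overlap} bounds $w(\tau)$ from below, Lemma~\ref{lem:product} bounds $f_1f_2$ from above, and their quotient gives the valley described above.

\medskip
\noindent\textbf{Interpretation of Assumptions.}\quad
Assumptions 1--5, including the value of $\delta^*$, are those of SJS, Theorem 3.1. The bounds stated there are \eqref{eq:height} and \eqref{eq:time} with $\lceil C_k\rceil-C_k$ in place of $\theta_k$. They follow from ours because $\theta_k\le\lceil C_k\rceil-C_k$.

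Assumption 6 says that the sampling grid resolves the two peaks. The original proof does not encounter this issue because it treats $S(t^*)$ and $N(C_k)$ as observed values. The last sentence of the theorem covers the case in which they are observed. In general the assumption cannot be avoided.

\begin{proposition}\label{prop:sharp}
For every $D\in(0,4)$ there are parameters with $C_2-C_1=D$ and $\delta=0$ which satisfy $\epsilon<m/5$ and Assumptions 1--5, and for which $\hat M_1>M_1+\epsilon$.
\end{proposition}

The construction is in Appendix~\ref{a:sharp}. Thus $D\ge4$ is exactly the range of distances in which the statement of SJS holds for all admissible values of the other parameters.

\medskip
\noindent\textbf{Example.}\quad
Since $M/\epsilon>5$, Assumption 3 implies Assumption 6 whenever $a\le\frac14\log5\approx0.40$. For daily COVID-19 counts in the United States, SJS take $a=0.0005$. The correction therefore does not affect their application.

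\subsection{Limitations}
Like the original theorem, Theorem~\ref{thm:main} concerns two waves of equal curvature. SJS also discuss unequal curvatures under additional hypotheses, and refine the estimates by alternating minimization. We do not treat these extensions.

\section{Generating Mixtures on a Network}\label{s:generative}

We now turn to the two theorems which explain the form of \eqref{eq:model}.

\subsection{The Gaussian Shape}

\noindent\textbf{Model for One Community.}\quad
Fix a set $V$ of $n$ individuals and parameters $0<d\le n$, $0<\beta\le1$ and $0<\gamma<1$. Let $I(t)$ be the set of individuals infected at time $t$, with $I(0)=\{v_0\}$. At time $t$, each member of $I(t)$ transmits to each individual who has never been infected with probability $d\beta\gamma^t/n$, independently. The recipients form $I(t+1)$, and the members of $I(t)$ recover permanently. Put
\[
\mu_t=\prod_{s=0}^{t-1}d\beta\gamma^s=\exp\left(\frac{\log\gamma}{2}\,t^2+t\log\frac{d\beta}{\sqrt\gamma}\right).
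\]

\begin{theorem}\label{thm:gaussian}
For every integer $t\ge0$,
\[
0\le\mu_t-\E|I(t)|\le\binom{t+1}{2}\frac{\mu_t}{n}\sum_{s=0}^t\mu_s
\le\left(1+\sqrt{\frac{2\pi}{\log(1/\gamma)}}\right)\frac{t^2e^{\log^2(d\beta/\sqrt\gamma)/\log(1/\gamma)}}{n}\,.
\]
\end{theorem}

The outer bounds give SJS, Theorem 4.1, with an explicit constant that depends only on $\gamma$. The proof is in Appendix~\ref{a:gaussian}. It identifies $\mu_t$ as the expected number of potential chains of transmission of length $t$, and shows that a given chain is unlikely to be pre-empted by another.

\subsection{The Separation of Waves}

\noindent\textbf{Model for Two Communities.}\quad
Take disjoint sets $V_1$ and $V_2$ of size $n$, with $v_0\in V_1$. At time $t$, the transmission probability is $d_{in}\beta\gamma^t/n$ within $V_1$ and $d_{out}\beta\gamma^t/n$ from $V_1$ to $V_2$. Let $T_2$ be the first time at which $I(t)$ meets $V_2$. The dynamics after $T_2$ play no role here.

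\begin{theorem}\label{thm:delay}
For every integer $t$,
\[
\P(T_2\le t)\le\beta d_{out}\sum_{s=0}^{t-1}(d_{in}\beta)^s\gamma^{s(s+1)/2}\,.
\]
In particular, let $u=\log\big(d_{in}\beta/(20\sqrt\gamma)\big)/\log(1/\gamma)$ and $0<\eta<1/2$. If
\begin{equation}\label{eq:dout}
2\beta d_{out}\sum_{s=0}^{\lfloor u\rfloor-1}(2d_{in}\beta)^s\gamma^{s(s+1)/2}\le\log\frac1{1-\eta}\,,
\end{equation}
then $\P(T_2>u)\ge1-\eta$.
\end{theorem}

The proof is in Appendix~\ref{a:delay}. SJS, Theorem 4.3, assumes \eqref{eq:dout} and two further conditions, and concludes that $\P(T_2>u)\ge1-2\eta$.

\section{Conclusions}\label{s:conclusions}
The estimator of SJS works because it cuts the series where the two waves overlap, and well-separated waves can overlap only where their sum is small. This argument is precise enough to give the exact resolution required of the sampling grid. On the mechanistic side, the shape of a wave and the delay before the next one both follow from the expected number of chains of transmission. A natural next question is what resolution is required when the curvatures differ.

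\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{a:main}

Let $s_k\in[0,T]$ be an integer nearest to $C_k$, and put
\[
P_k=f_k(s_k)=M_ke^{-\alpha\theta_k^2}\,,\qquad \bar C=\frac{C_1+C_2}{2}\,,\qquad \rho=\frac{1+\delta}{1-\delta}\,,\qquad c=\cosh(\alpha D)\,.
\]
Note that $K=4(c^2-1)$. We first put the assumptions in the form in which they are used. Assumptions 1--3 give
\begin{equation}\label{eq:sep}
\max\{M_1,M_2\}\,e^{-\alpha D^2/4}\le\epsilon\,.
\end{equation}
Assumption 4 gives $\delta\le1/4$ and $(1+4\delta)^5(1+K\epsilon/m)<c^2$, and hence
\begin{equation}\label{eq:noise}
1+\rho^4\le2\rho^3\,,\qquad \rho^6(1+K\epsilon/m)<c^2\,.
\end{equation}
Indeed, the functions $\rho+\rho^{-3}-2$ of $\rho\in[1,5/3]$ and $6\log\frac{1+\delta}{1-\delta}-5\log(1+4\delta)$ of $\delta\in[0,1/4]$ are nonpositive, because each is convex, zero at the left endpoint and negative at the right one.

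Finally, $f_2(t)/f_1(t)=e^{2\alpha D(t-t^*)}$ with $t^*=\bar C+\log(M_1/M_2)/(2\alpha D)$, and $|\log(M_1/M_2)|<\alpha D^2/4$ by \eqref{eq:sep} and $\epsilon<m$. Therefore
\begin{equation}\label{eq:w}
w(t)=\frac1{2+2\cosh\big(2\alpha D(t-t^*)\big)}\,,\qquad |t^*-\bar C|<\frac D8\,.
\end{equation}
Since $D\ge4$, we have $C_1+\frac32<t^*<C_2-\frac32$, and in particular $s_1<t^*<s_2$.

The first lemma says that the overlap at the cut is not too small.

\begin{lemma}\label{lem:overlap}
$w(\tau)>\rho^2\epsilon/(cm)$.
\end{lemma}
\begin{proof}
Multiplying out with $f_k(t\pm1)=f_k(t)e^{-\alpha\mp2\alpha(t-C_k)}$ gives
\begin{equation}\label{eq:identity}
\frac{F(t+1)F(t-1)}{F(t)^2}=e^{-2\alpha}\big(1+Kw(t)\big)\,.
\end{equation}
This differs from $e^{S(t)}$ by a factor in $[\rho^{-2},\rho^2]$. An integer $t_0$ nearest to $t^*$ lies in $[1,T-1]$, and $w(t_0)\ge1/(2+2c)$ by \eqref{eq:w}. Thus $S(\tau)\ge S(t_0)$ yields
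\[
\rho^4\big(1+Kw(\tau)\big)\ge1+Kw(t_0)\ge2c-1\,.
\]
By \eqref{eq:noise} and $(c-\rho^3)^2\ge0$, it follows that
\[
\rho^4Kw(\tau)\ge2(c-\rho^3)\ge\frac{c^2-\rho^6}{c}>\frac{\rho^6K\epsilon}{cm}\,.\qedhere
\]
\end{proof}

The second lemma says that the product of the waves is small at every integer time.

\begin{lemma}\label{lem:product}
For every integer $t$ and $k=1,2$, we have $f_1(t)f_2(t)\le P_k^2\,\epsilon/(cm)$.
\end{lemma}
\begin{proof}
Let $z=|t-\bar C|$. The distance from $C_1$ to the integer $t-2$ is at most $z+(D-4)/2$, as is the distance from $C_2$ to $t+2$. So $\theta_k-z\le(D-4)/2$. Since $\theta_k\le1/2$,
\[
2(\theta_k^2-z^2)\le2\max\{\theta_k-z,0\}\le D-4\le D^2/4-D\,.
\]
Using \eqref{eq:sep} and then this inequality, we obtain
\[
f_1(t)f_2(t)=M_1M_2\,e^{-\alpha(D^2/2+2z^2)}\le m\epsilon\,e^{-\alpha(D^2/4+2z^2)}\le m\epsilon\,e^{-\alpha D}e^{-2\alpha\theta_k^2}\,.
\]
The claim follows because $m\le M_k^2/m$ and $e^{-\alpha D}\le1/c$.
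\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}\quad
By \eqref{eq:w}, the set $J=\{t\in[0,T]:w(t)\ge w(\tau)\}$ is an interval containing $\tau$ and $t^*$. At every integer $t\in J$, the two lemmas give $F(t)^2=f_1(t)f_2(t)/w(t)<P_k^2/\rho^2$, and so
\[
N(t)\le(1+\delta)F(t)<(1-\delta)P_k\le N(s_k)\,,\qquad k=1,2\,.
\]
In particular $s_1,s_2\notin J$. As $s_1<t^*<s_2$, the interval $J$ lies strictly between them, and $s_1<\tau<s_2$. Hence $N(\hat C_k)\ge N(s_k)$, which shows that $\hat C_k\notin J$. Since $\hat C_1\le\tau\le\hat C_2$, we conclude that $\hat C_1<t^*<\hat C_2$. That is, $f_k$ is the larger wave at $\hat C_k$.

Every time is at distance at least $D/2$ from one of the peaks, so the smaller wave is always at most $\epsilon$ by \eqref{eq:sep}. Therefore
\[
(1-\delta)P_k\le\hat M_k\le(1+\delta)\left(M_ke^{-\alpha(\hat C_k-C_k)^2}+\epsilon\right).
\]
Bounding the exponential by $1$ gives \eqref{eq:height}, and solving for $|\hat C_k-C_k|$ gives \eqref{eq:time}.\qed

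\subsection{The Case of Integer $C_1$, $C_2$ and $t^*$}
In this case there is no rounding, and Assumption 6 is not needed. We have $s_k=C_k$ and $P_k=M_k$, and $s_1<t^*<s_2$ by \eqref{eq:w}. Taking $t_0=t^*$ in the proof of Lemma~\ref{lem:overlap} gives $\rho^4(1+Kw(\tau))\ge c^2$, so $w(\tau)>\rho^2\epsilon/m$ by \eqref{eq:noise}. Also, $f_1f_2\le M_1M_2e^{-\alpha D^2/2}\le m\epsilon\le P_k^2\epsilon/m$. Both lemmas thus hold with $cm$ replaced by $m$. This factor cancels in their quotient, so the proof above applies unchanged.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{a:sharp}
Since $0<D<4$, we can fix $z$ with $0<z<\min\{D,\frac12-\frac D8\}$. Take
\[
T=6\,,\quad \bar C=3-z\,,\quad a=\alpha\,,\quad M=M_2=1\,,\quad \epsilon=e^{-\alpha D^2/4}\,,\quad M_1=6\epsilon\,,\quad\delta=0\,.
\]
For large $\alpha$ we have $m=6\epsilon$ and $\delta^*>0$, and Assumptions 1--5 hold. As $\alpha\to\infty$,
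\[
t^*=3-z-\frac D8+\frac{\log6}{2\alpha D}\longrightarrow3-z-\frac D8\in\left(\tfrac52,3\right).
\]
By \eqref{eq:w} and \eqref{eq:identity}, the noiseless $S(t)$ is strictly decreasing in $|t-t^*|$. So $\tau=3$ for large $\alpha$, and
\[
\hat M_1\ge f_2(3)=e^{-\alpha(D/2-z)^2}=\epsilon\,e^{\alpha z(D-z)}\,.
\]
For large $\alpha$ this exceeds $M_1+\epsilon=7\epsilon$.\qed

\section{Proof Details for Section~\ref{s:generative}}

An \emph{arrow} is a triple $(v,v',s)$ with $v,v'\in V$, possibly equal, and $s\ge0$ an integer. Declare it \emph{open} with probability $d\beta\gamma^s/n$, independently of all other arrows. Let $I(s+1)$ consist of those $v'\notin I(0)\cup\dots\cup I(s)$ for which $(v,v',s)$ is open for some $v\in I(s)$. This process has the law of the epidemic in one community.

A \emph{walk} of length $t$ is a sequence $x=(x_0,\dots,x_t)$ in $V$ with $x_0=v_0$. It is open if all its arrows $(x_s,x_{s+1},s)$ are open. There are $n^t$ such walks, and each is open with probability $\mu_t/n^t$.

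\subsection{Proof of Theorem~\ref{thm:gaussian}}\label{a:gaussian}
Every member of $I(t)$ is the endpoint of an open walk of length $t$. Hence $\E|I(t)|\le\mu_t$.

For the lower bound, let $x$ be a walk of length $t$. A \emph{detour} of $x$ is a chain of consecutive arrows, none belonging to $x$, which leaves $x_i$ at time $i$ and reaches $x_s$ at time $j$, for some $0\le i<j\le s\le t$. Call $x$ \emph{clean} if it is open, repeats no individual, and has no open detour.

If $x$ is clean, then $(x_0,\dots,x_s)$ is the only open walk of length at most $s$ that ends at $x_s$. Indeed, any other such walk would use an arrow outside $x$, and a maximal run of such arrows would be an open detour. So $x_s$ is not infected before time $s$, and by induction $x_s\in I(s)$. The uniqueness also shows that distinct clean walks of length $t$ have distinct endpoints. Thus $|I(t)|$ is at least the number of clean walks.

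It remains to count the open walks that are not clean. A fraction at most $\binom{t+1}2/n$ of all walks repeat an individual. For given $x$, $i$, $j$ and $s$, there are at most $n^{j-i-1}$ detours. Each is independent of the arrows of $x$ and, because $\gamma<1$, is open with probability at most $\mu_{j-i}/n^{j-i}$. A union bound gives
\[
\mu_t-\E|I(t)|\le\frac{\mu_t}{n}\left(\binom{t+1}2+\sum_{1\le j\le s\le t}\ \sum_{i=0}^{j-1}\mu_{j-i}\right)\le\binom{t+1}2\frac{\mu_t}{n}\sum_{s=0}^t\mu_s\,.
\]

For the last inequality of the theorem, regard $\mu_s$ as a Gaussian function of real $s$. Its maximum $H$ satisfies $H^2=e^{\log^2(d\beta/\sqrt\gamma)/\log(1/\gamma)}$, and its integral is $H\sqrt{2\pi/\log(1/\gamma)}$. Its sum over the integers is at most its maximum plus its integral. Together with $\mu_t\le H$ and $\binom{t+1}2\le t^2$, this gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:delay}}\label{a:delay}
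Sample arrows as above, using $d_{in}$ within $V_1$ and $d_{out}$ from $V_1$ to $V_2$. If $T_2=s+1$, then some open walk takes $s$ steps within $V_1$ and then one step into $V_2$. The expected number of these walks is
\[
(d_{in}\beta)^s\gamma^{s(s-1)/2}\cdot d_{out}\beta\gamma^s\,.
\]
Summing over $0\le s<t$ proves the first claim. Under \eqref{eq:dout}, taking $t=\lfloor u\rfloor$ gives
\[
\P(T_2\le u)\le\frac12\log\frac1{1-\eta}\le\frac{\eta}{2(1-\eta)}\le\eta\,,
\]
which is the second.\qed

\begin{thebibliography}{9}

\bibitem[Ball and Donnelly(1995)]{ball}
\textsc{Ball, F.} and \textsc{Donnelly, P.} (1995). Strong approximations for epidemic models. \emph{Stochastic Processes and their Applications} \textbf{55} 1--21.

\bibitem[Barbour and Reinert(2013)]{barbour}
\textsc{Barbour, A. D.} and \textsc{Reinert, G.} (2013). Approximating the epidemic curve. \emph{Electronic Journal of Probability} \textbf{18}, no.~54, 1--30.

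\bibitem[Bhattacharya(1967)]{bhattacharya}
\textsc{Bhattacharya, C. G.} (1967). A simple method of resolution of a distribution into Gaussian components. \emph{Biometrics} \textbf{23} 115--135.

\bibitem[Broutin, Kam\v{c}ev and Lugosi(2023)]{broutin}
\textsc{Broutin, N.}, \textsc{Kam\v{c}ev, N.} and \textsc{Lugosi, G.} (2023). Increasing paths in random temporal graphs. arXiv:2306.11401.

\bibitem[Efron(2011)]{efron}
\textsc{Efron, B.} (2011). Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association} \textbf{106} 1602--1614.

\bibitem[Fisman et~al.(2013)]{fisman}
\textsc{Fisman, D. N.} et al. (2013). An IDEA for short term outbreak projection: nearcasting using the basic reproduction number. \emph{PLoS One} \textbf{8} e83622.

\bibitem[Santillana et~al.(2018)]{santillana}
\textsc{Santillana, M.}, \textsc{Tuite, A.}, \textsc{Nasserie, T.}, \textsc{Fine, P.}, \textsc{Champredon, D.}, \textsc{Chindelevitch, L.}, \textsc{Dushoff, J.} and \textsc{Fisman, D.} (2018). Relatedness of the incidence decay with exponential adjustment (IDEA) model, ``Farr's law'' and SIR compartmental difference equation models. \emph{Infectious Disease Modelling} \textbf{3} 1--12.

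\bibitem[Sarker, Jadbabaie and Shah(2022)]{sjs}
\textsc{Sarker, A.}, \textsc{Jadbabaie, A.} and \textsc{Shah, D.} (2022). Unifying epidemic models with mixtures. arXiv:2201.04960.

\bibitem[van der Hofstad(2024)]{hofstad}
\textsc{van der Hofstad, R.} (2024). \emph{Random Graphs and Complex Networks, Volume 2}. Cambridge University Press.

\end{thebibliography}

\end{document}
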